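# On the Generic Capacity Region of Individual Key Rates in Vector Linear Secure Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vector linear secure aggregation, a server computes $M$ linear combinations $\mathbf{FW}$ of the data of $K$ users over $\mathbb F_q$, and must learn nothing about $N$ further combinations $\mathbf{GW}$. Hu-Ulukus recently gave an achievable region for the individual key rates $(R_1,\ldots,R_K)$. We ask what the capacity region is for a typical protected function. For fixed $K$, every $\mathbf F$, and all but an $O(q^{-1/2})$ fraction of the matrices $\mathbf G$, we determine it up to a factor that tends to $1$ as $q\to\infty$. It is given by $\sum_{k\notin\mathcal B}\min\{R_k,1\}\ge N$, where $\mathcal B$ ranges over the column bases of $\mathbf F$, and the Hu-Ulukus region is the integer hull of this polyhedron. The description is exact if $\mathbf F$ is defined over a sufficiently small subfield. The symmetric key rate thus tends to $N/(K-M)$, which can improve on the previous rate by a factor of $K/4$. For connected $\mathbf F$, we characterize the matrices $\mathbf G$ that attain this rate exactly, and show that $\mathbb F_q$-linear schemes stay bounded away from it when $N<K-M$. For almost all $(\mathbf F,\mathbf G)$ with $M\ge2$ and $N<K-M$, we also determine the speed of convergence in $q$, up to constant factors.

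## I. Introduction

Secure aggregation lets a server in federated learning combine the users' data without seeing more than the intended result. Its basic information-theoretic model is secure summation [1], where each of the $K$ users needs one key symbol per data symbol. Yuan-Sun [2] introduced *vector linear secure aggregation*, in which the desired function is given by $\mathbf F\in\mathbb F_q^{M\times K}$ and the protected function by $\mathbf G\in\mathbb F_q^{N\times K}$. They found the optimal communication rate and total key rate, and left the individual key rates open.

Recently, Hu-Ulukus [3] showed that keys can be confined to a set $\mathcal I$ of users exactly when $\mathcal I$ satisfies the *rank-increment condition*
$$\operatorname{rank}([\mathbf F_{\mathcal I};\mathbf G_{\mathcal I}])=\operatorname{rank}(\mathbf F_{\mathcal I})+N.$$
Giving one key symbol to each user of such a set, and time-sharing, yields their achievable region $\mathfrak R_{\mathsf{achi}}$.

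That region depends only on ranks, whereas the capacity region also depends on the arithmetic of the coefficients. For instance, suppose that the server computes $W_1+W_2+W_3$ over $\mathbb F_4=\mathbb F_2(\alpha)$, and that $W_1+\alpha W_2$ is protected. The users can mask their data with $S_1$, $S_2$ and $S_1+S_2$, where $S_1,S_2$ are independent uniform *bits*. Each user then stores half a symbol, while $\mathfrak R_{\mathsf{achi}}$ requires $R_1+R_2+R_3\ge2$. Over a prime field, no instance with the same ranks attains rate $1/2$ (Theorem 2). This raises a question: *for a given computation $\mathbf F$, how much key does a typical protected function require?*

In this work, we answer this question for fixed $K$ and large fields. For every $\mathbf F$, almost every $\mathbf G$ is asymptotically as cheap to protect as any other, and its capacity region approaches an explicit polyhedron (Theorem 1). For the symmetric key rate and connected $\mathbf F$, we give a necessary and sufficient condition for attaining the limit exactly (Theorem 2). When $N<K-M$, we find the order of the gap for random $\mathbf F$ with $M\ge2$ (Theorem 3), and show that $\mathbb F_q$-linear schemes cannot approach the limit for any connected $\mathbf F$ (Theorem 4). We do not determine the region of every individual pair $(\mathbf F,\mathbf G)$.

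Our methods draw on two lines of work. The key alphabets come from interference alignment [4], [5]. In distributed storage, cut-set bounds on repair have been approached through alignment [6], subfields [7], [8], and arithmetic progressions [9]; the last paper also shows that the cut-set bound is not tight over prime fields. Separately, the symmetric problem with $K-M=2$ and $N=1$ turns out to be a finite-field version of the Katz-Tao sum-difference problem [10]. Over $\mathbb Q$, Tao [11] bounded its exponent in terms of a *rational complexity* $D$, and Li [12] proved Tao's conjecture that the exponent is $2-\Theta(1/D)$. Our parameter $D$ is adapted from Tao's, and in this special case our gap estimate is an analogue of Li's theorem. Here we treat the whole rate region, with arbitrary $\mathbf F$ and any number of protected combinations.

*Notation:* $[K]=\{1,\ldots,K\}$, and $q=p^r$ with $p$ prime. $\mathbf F_{\mathcal I}$ consists of the columns of $\mathbf F$ indexed by $\mathcal I$. For a set $\mathcal Z$ of matrices or column vectors, $\pi_k\mathcal Z$ is the set of their $k$th rows. Unmarked logarithms have base $2$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $K$, unless a subscript indicates a further dependence.

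## II. Problem Statement

### A. System Model

We use the model of [2], [3]. User $k$ has data $W_k\in\mathbb F_q^{1\times L}$ and a key $Z_k\in\mathbb F_q^{1\times L_k}$. The matrix $\mathbf W=[W_1;\ldots;W_K]$ is uniform. The keys are arbitrary functions of a source key that is independent of $\mathbf W$. We assume that $\mathbf F$ has no zero column, that $N\ge1$, and that $\operatorname{rank}([\mathbf F;\mathbf G])=M+N$.

Throughout, we write
$$n=K-M,\qquad m=(M-1)(n-1),\qquad \mathcal C=\ker\mathbf F .$$
The vectors of $\mathcal C$ supported in $\mathcal I$ form a subspace $\mathcal C_{\mathcal I}$ of dimension $\nu(\mathcal I)=|\mathcal I|-\operatorname{rank}(\mathbf F_{\mathcal I})$. An *information set* is the complement $\mathcal J$ of a column basis of $\mathbf F$. It has size $n$, and a vector of $\mathcal C$ is determined by its entries in $\mathcal J$.

### B. Communication Process

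User $k$ sends a function $X_k$ of $(W_k,Z_k)$. The messages must satisfy
$$\text{[Correctness]}\quad H(\mathbf{FW}\mid X_{[K]})=0,$$
$$\text{[Security]}\quad I(\mathbf{GW};X_{[K]}\mid\mathbf{FW})=0 .$$
A scheme is *$\mathbb F_q$-linear* if its source key is a uniform vector and all key and message maps are $\mathbb F_q$-linear.

### C. Communication and Key Rates

The individual key rates are $R_k=L_k/L$. The communication rate and the total key rate are the lengths of a message and of the source key, divided by $L$. Their optimal values are $1$ and $N$ [2].

The *capacity region* $\mathfrak R^*$ is the closure of the set of achievable tuples $(R_1,\ldots,R_K)$. It is upward closed, since keys can be padded. The *symmetric key rate* is $R_Z^*=\min\{R:(R,\ldots,R)\in\mathfrak R^*\}$.

## III. Main Results

Define the polyhedron
$$\mathfrak R_{\mathsf{out}}=\Big\{(R_1,\ldots,R_K)\in\mathbb R_+^K:\ \sum_{k\in\mathcal J}\min\{R_k,1\}\ge N\ \text{ for every information set }\mathcal J\Big\}.$$
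It depends on $\mathbf G$ only through $N$.

To describe the error terms, we put $\mathbf F$ in a normal form. After row operations and relabeling, $\mathbf F=[-\mathbf A\ \ \mathbf I_M]$. Join users $j\in[n]$ and $n+i$ by an edge whenever $A_{ij}\ne0$. We call $\mathbf F$ *connected* if this graph is connected. Equivalently, any two columns of $\mathbf F$ lie in a minimal dependent set of columns [13, Ch. 4].

Multiplying the data streams by nonzero constants changes neither $\mathfrak R^*$ nor $\mathfrak R_{\mathsf{out}}$, and it permutes the possible matrices $\mathbf G$. We may therefore assume that $A_{ij}=1$ on a spanning tree of each component. At most $m$ nonzero entries remain. List them as $f_1,\ldots,f_m$, padding with ones, and let
$$\mathbb B=\mathbb F_p(f_1,\ldots,f_m)\subseteq\mathbb F_q .$$
We fix one such normal form from now on.

Consider the integer polynomials of total degree at most $d$ whose coefficients have absolute values summing to at most $2^d$. Let $\mathcal V_d$ be the set of their values at $(f_1,\ldots,f_m)$. Let $D$ be the least $d\ge1$ such that every element of $\mathbb B$ is a quotient of two elements of $\mathcal V_d$.

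**Theorem 1.** *For every $(\mathbf F,\mathbf G)$, we have $\mathfrak R^*\subseteq\mathfrak R_{\mathsf{out}}$. For every $\mathbf F$, and all but an $O(q^{-1/2})$ fraction of the matrices $\mathbf G\in\mathbb F_q^{N\times K}$,*
$$(1+\epsilon)\,\mathfrak R_{\mathsf{out}}\subseteq\mathfrak R^*\subseteq\mathfrak R_{\mathsf{out}} ,$$
*where $\epsilon=0$ if $|\mathbb B|\le q^{1/(4nN)}$, and $\epsilon=O(1/D)$ otherwise. In both cases $\epsilon=O((\log q)^{-1/(m+1)})$. The schemes have communication rate $1$ and total key rate $N$.*

The proof is given in Section V.

**Remark 1.** The rank-increment condition says that $\dim\mathbf G\mathcal C_{\mathcal I}=N$. For the matrices $\mathbf G$ selected in our proof, this is equivalent to $\nu(\mathcal I)\ge N$. Since $\nu(\mathcal I)=\min_{\mathcal J}|\mathcal I\cap\mathcal J|$, it holds exactly when the indicator vector of $\mathcal I$ lies in $\mathfrak R_{\mathsf{out}}$. Hence, for these matrices, $\mathfrak R_{\mathsf{achi}}$ is the convex hull of the integer points of $\mathfrak R_{\mathsf{out}}$.

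**Remark 2.** Suppose that any $M$ columns of $\mathbf F$ are independent. For typical $\mathbf G$, the best symmetric rate in $\mathfrak R_{\mathsf{achi}}$ is $(M+N)/K$, whereas $R_Z^*$ tends to $N/(K-M)$. For $N=1$ and $M=K/2$, the rate falls from more than $1/2$ to $2/K$.

We next identify the protected functions that attain the limit exactly. Call $\mathbf G$ *balanced* if
$$\dim\mathbf G\mathcal H\ge\frac Nn\dim\mathcal H$$
for every subspace $\mathcal H\subseteq\mathcal C$ spanned by vectors with entries in $\mathbb B$.

**Theorem 2.** *Let $\mathbf F$ be connected, and let $q$ be arbitrary. If $\mathbf G$ is balanced, then $R_Z^*=N/n$. Otherwise,*
$$R_Z^*\ge\frac Nn+\Omega\Big(\frac1D\Big).$$
*For $N=1$, we have $\mathfrak R^*=\mathfrak R_{\mathsf{out}}$ if and only if $\mathbf G$ is balanced, that is, if and only if $\ker[\mathbf F;\mathbf G]$ contains no nonzero vector of $\mathbb B^K$.*

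The proof is given in Appendix A.

**Remark 3.** If $\mathbb B=\mathbb F_q$ and $N<n$, the subspace $\mathcal C\cap\ker\mathbf G$ shows that no $\mathbf G$ is balanced. For connected $\mathbf F$, Theorems 1 and 2 then match, and give $R_Z^*=N/n+\Theta(1/D)$ for almost all $\mathbf G$. This applies over every prime field. For example, when $\mathbf F=[1,\ldots,1]$ over $\mathbb F_p$ and $N<K-1$, the gap is $\Theta(1/\log p)$.

**Theorem 3.** *Let $M\ge2$ and $N<K-M$. For a fraction of the pairs $(\mathbf F,\mathbf G)$ that tends to $1$ as $q=p^r\to\infty$,*
$$R_Z^*=\frac N{K-M}+\Theta\Big(\min\big\{(\log q)^{-1/(m+1)},\ r^{-1/m}\big\}\Big).$$

The proof is given in Appendix B. In particular, the exponent $1/(m+1)$ in Theorem 1 is optimal over prime fields for these parameters.

**Theorem 4.** *Let $\mathbf F$ be connected. For every $\mathbf G$, $q$ and $L$, every $\mathbb F_q$-linear scheme satisfies*
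$$\max_k R_k\ge\frac Nn+\frac{n-N}{n(n^2-n+1)} .$$

The proof is given in Appendix C.

## IV. Illustrative Examples

**Example 1.** Over $\mathbb F_{97}$, let $\mathbf F=[1\ 1\ 1]$ and $\mathbf G=[0\ 1\ 10]$. Write a uniform source key $S\in\{0,\ldots,96\}$ in decimal as $S=S_0+10S_1$. The users send
$$X_1=W_1-S_0-S_1,\qquad X_2=W_2+S_0,\qquad X_3=W_3+S_1 .$$
The masks cancel in the sum. The messages are independent of $S$, and the protected function equals $X_2+10X_3-S$, so it is independent of the messages.

The keys take $18$, $10$ and $10$ values. Storing them in long blocks gives rates of about $(0.632,0.503,0.503)$. By Theorem 4, every $\mathbb F_{97}$-linear scheme has a user with rate at least $2/3$.

**Example 2.** Let $\mathbb F_q=\mathbb F_2(\alpha)$ have degree $r\ge K-1$, and let
$$\mathbf F=[1,\ldots,1],\qquad \mathbf G=[1,\alpha,\ldots,\alpha^{K-2},0].$$
Here $\mathbb B=\mathbb F_2$ and $\mathbf G$ is balanced. Theorem 2 gives the exact region
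$$\mathfrak R^*=\Big\{(R_1,\ldots,R_K)\in\mathbb R_+^K:\ \sum_{k\ne i}R_k\ge1\ \text{ for all }i\Big\}.$$
When $r=K-1$, the symmetric point is achieved with one bit per user. The first $K-1$ users hold the binary coordinates of a uniform field element, and user $K$ holds their parity.

**Remark 4.** Yuan-Sun [2] noted that $1/2\le R_Z^*\le2/3$ for $\mathbf F=[1\ 1\ 1]$ and $\mathbf G=[1\ 2\ 3]$ over $\mathbb F_5$. This $\mathbf G$ is not balanced over $\mathbb F_5$ or any of its extensions, since $[1;-2;1]$ lies in both kernels. Thus $R_Z^*>1/2$ for their instance. In contrast, $R_Z^*=1/2$ for almost every one-row $\mathbf G$ over $\mathbb F_{5^r}$ as $r\to\infty$.

## V. Achievability Proof

### A. A Framework Based on Mask Sets

A *mask set* is a set $\mathcal Z\subseteq\mathbb F_q^{K\times L}$ with $\mathbf F\mathcal Z=\{\mathbf 0\}$ and $\mathbf G\mathcal Z=\mathbb F_q^{N\times L}$.

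**Lemma 1.** *A scheme with key lengths $L_1,\ldots,L_K$ exists if and only if there is a mask set with $|\pi_k\mathcal Z|\le q^{L_k}$ for all $k$. The scheme can be chosen with communication rate $1$ and total key rate $N$. An $\mathbb F_q$-linear scheme yields a mask set that is a subspace.*

**Proof.** Given $\mathcal Z$, choose $\sigma:\mathbb F_q^{N\times L}\to\mathcal Z$ with $\mathbf G\sigma(s)=s$. Let the source key $S$ be uniform on $\mathbb F_q^{N\times L}$. User $k$ stores the index in $\pi_k\mathcal Z$ of the $k$th row of $\sigma(S)$, and the users send the rows of $\mathbf X=\mathbf W+\sigma(S)$. Then $\mathbf{FX}=\mathbf{FW}$. Since $\mathbf X$ is independent of $S$, the function $\mathbf{GW}=\mathbf{GX}-S$ is independent of $\mathbf X$. Both constraints follow.

Conversely, take any scheme and a message tuple $x$ of positive probability. Let $\mathcal W$ be the support of $\mathbf W$ given $x$. By correctness, $\mathbf F$ is constant on $\mathcal W$. By security and the independence of $\mathbf{FW}$ and $\mathbf{GW}$, the messages are independent of $\mathbf{GW}$. Hence $\mathbf G\mathcal W=\mathbb F_q^{N\times L}$.

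For each possible value of $Z_k$, the map $W_k\mapsto X_k$ is injective. Otherwise, two inputs differing only in row $k$ could produce the same messages, although they have different values of $\mathbf{FW}$. Therefore $|\pi_k\mathcal W|\le q^{L_k}$, and a translate of $\mathcal W$ is the required mask set. For an $\mathbb F_q$-linear scheme, take $x=0$, so that $\mathcal W$ is a subspace. ∎

For every information set $\mathcal J$, Lemma 1 gives
$$q^{NL}\le|\mathcal Z|\le\prod_{k\in\mathcal J}|\pi_k\mathcal Z|\le\prod_{k\in\mathcal J}q^{\min\{L_k,L\}} .$$
This proves $\mathfrak R^*\subseteq\mathfrak R_{\mathsf{out}}$.

We construct mask sets by random projection and covering by translates, two devices also used for arithmetic Kakeya sets [14].

**Lemma 2.** *Let $\mathcal S_j\subseteq\mathcal C$ be finitely many nonempty sets, with weights $t_j\ge0$. For a subspace $\mathcal E\subseteq\mathbb F_q^N$, put $\mu_j(\mathcal E)=\Pr[\mathbf G(s-s')\in\mathcal E]$, where $s,s'$ are independent and uniform on $\mathcal S_j$. Suppose that every proper subspace $\mathcal E$ satisfies*
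$$\dim\mathcal E+\sum_jt_j\log_q\frac1{\mu_j(\mathcal E)}\ge N. \tag{1}$$
*Then the tuple $R_k=\sum_jt_j\log_q|\pi_k\mathcal S_j|$ lies in $\mathfrak R^*$.*

**Proof.** Condition (1) also holds for $\mathcal E=\mathbb F_q^N$. Let $\mathbf S$ have independent columns, of which $\lceil t_jL\rceil$ are uniform on $\mathcal S_j$ for each $j$. Let $\mathbf S'$ be an independent copy, and let $\mathbf\Phi$ be an independent uniform matrix of compatible size with $L$ columns. Summing over the possible column spaces $\mathcal E$ of $\mathbf G(\mathbf S-\mathbf S')$ gives
$$\Pr[\mathbf{GS\Phi}=\mathbf G\mathbf S'\mathbf\Phi]\le\sum_{\mathcal E}q^{-L\dim\mathcal E}\prod_j\mu_j(\mathcal E)^{t_jL}\le Bq^{-NL},$$
where $B$, the number of subspaces of $\mathbb F_q^N$, does not depend on $L$.

Fix a value of $\mathbf\Phi$ for which this bound holds, and let $\mathcal Z_0$ be the range of $\mathbf{S\Phi}$. By Cauchy-Schwarz, $|\mathbf G\mathcal Z_0|\ge q^{NL}/B$. Take $\ell=\lceil BNL\ln q\rceil$ independent uniform translates of $\mathbf G\mathcal Z_0$. The expected number of points they miss is at most $q^{NL}(1-1/B)^\ell<1$, so some $\ell$ translates cover $\mathbb F_q^{N\times L}$.

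Since $\mathbf G\mathcal C=\mathbb F_q^N$, each translation lifts to a matrix with columns in $\mathcal C$. The union $\mathcal Z$ of the corresponding translates of $\mathcal Z_0$ is a mask set, and
$$|\pi_k\mathcal Z|\le\ell\prod_j|\pi_k\mathcal S_j|^{t_jL+1}.$$
Apply Lemma 1 and let $L\to\infty$. ∎

Correctness and security are exact at every block length in this construction.

### B. Design of the Mask Set

We need a small alphabet that grows little under the linear combinations imposed by $\mathbf F$.

**Lemma 3.** *There are sets $\mathcal V,\mathcal V'\subseteq\mathbb F_q$, and a number $\epsilon$ obeying the bounds of Theorem 1, such that*
$$2\le|\mathcal V|\le\max\{3,q^{1/(4nN)}\},\qquad \log|\mathcal V'|\le(1+\epsilon)\log|\mathcal V|,$$
*and $\mathcal V'$ contains every sum of at most $K$ terms $\pm\Delta v$, where $\Delta$ is a minor of $\mathbf F$ and $v\in\mathcal V$.*

The proof is given in Appendix D.

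By Cramer's rule, each $\mathcal C_{\mathcal I}$ has a basis whose nonzero entries are minors of $\mathbf F$, up to sign. Let $\mathcal S_{\mathcal I}$ consist of the combinations of this basis with coefficients in $\mathcal V$. Then $\pi_k\mathcal S_{\mathcal I}\subseteq\mathcal V'$ for $k\in\mathcal I$, and $\pi_k\mathcal S_{\mathcal I}=\{0\}$ otherwise.

Call $\mathbf G$ *good* if, for every $\mathcal I$, it maps each linearly independent set of at most $N$ vectors of $\mathcal S_{\mathcal I}-\mathcal S_{\mathcal I}$ to linearly independent vectors. There are $O(|\mathcal V|^{2nN})=O(q^{1/2})$ such sets, and a uniform $\mathbf G$ fails on each with probability at most $N/q$. Hence all but an $O(q^{-1/2})$ fraction of the matrices are good.

Since $\mathcal S_{\mathcal I}-\mathcal S_{\mathcal I}$ spans $\mathcal C_{\mathcal I}$, a good $\mathbf G$ has $\dim\mathbf G\mathcal C_{\mathcal I}=\min\{N,\nu(\mathcal I)\}$. This gives the standing rank assumption and justifies Remark 1.

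Let $\mathbf G$ be good, and let $\dim\mathcal E=w<N$. The vectors of $\mathcal S_{\mathcal I}-\mathcal S_{\mathcal I}$ that $\mathbf G$ maps into $\mathcal E$ span a space of dimension at most $w$. An affine space of dimension at most $w$ is parametrized by at most $w$ of its coordinates, so it contains at most $|\mathcal V|^w$ points of $\mathcal V^{\nu(\mathcal I)}$. Thus the probability in Lemma 2 satisfies
$$\mu_{\mathcal I}(\mathcal E)\le|\mathcal V|^{\,w-\nu(\mathcal I)}. \tag{2}$$

Now take a tuple in $\mathfrak R_{\mathsf{out}}$. By upward closure, we may assume that all $R_k\le1$. Order the users so that $R_{k_1}\ge\cdots\ge R_{k_K}$, and split the rates into layers:
$$\mathcal I_j=\{k_1,\ldots,k_j\},\qquad \beta_j=R_{k_j}-R_{k_{j+1}},\qquad R_{k_{K+1}}=0 .$$
The users at which $\operatorname{rank}(\mathbf F_{\mathcal I_j})$ increases form a column basis. The other users, at which $\nu(\mathcal I_j)$ increases, form an information set $\mathcal J$. Summation by parts gives
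$$\sum_j\beta_j\nu(\mathcal I_j)=\sum_{k\in\mathcal J}R_k\ge N,\qquad \sum_j\beta_j\le1 .$$

Apply Lemma 2 to the sets $\mathcal S_{\mathcal I_j}$ with $t_j=\beta_j/\log_q|\mathcal V|$. By (2), the left side of (1) is at least
$$w+\sum_j\beta_j\big(\nu(\mathcal I_j)-w\big)\ge N .$$
The rate of user $k$ is at most $(1+\epsilon)\sum_{j:k\in\mathcal I_j}\beta_j=(1+\epsilon)R_k$. This proves Theorem 1. ∎

## Appendix

### A. Proof of Theorem 2

**Achievability.** Let $\mathbf G$ be balanced. Apply Lemma 2 to the single set $\mathcal S=\mathcal C\cap\mathbb B^K$, with $t=N/(n\log_q|\mathbb B|)$. The vectors of $\mathcal S$ mapped into $\mathcal E$ form a $\mathbb B$-subspace, say of dimension $u$. Their $\mathbb F_q$-span also has dimension $u$. Hence $\dim\mathcal E\ge Nu/n$ and $\mu(\mathcal E)=|\mathbb B|^{u-n}$. So (1) holds, and $R_Z^*=N/n$.

For $N=1$, being balanced means that $\mathbf G$ vanishes on no nonzero vector of $\mathcal S$. Then $\mathbf G$ is good for the alphabets $\mathcal V=\mathcal V'=\mathbb B$, and the layered construction of Section V-B gives $\mathfrak R^*=\mathfrak R_{\mathsf{out}}$.

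**Converse.** We use two standard inequalities for independent, finitely valued random variables in an abelian group [15, App. A]:
$$H(P_1-P_2)+H(P_3)\le H(P_1-P_3)+H(P_3-P_2), \tag{3}$$
$$H(P_1+P_2+P_3)+H(P_1)\le H(P_1+P_2)+H(P_1+P_3). \tag{4}$$
We also need the following lemma, proved in Appendix E. Its loss is linear in $d$, as in the sharp sum-difference bound of [12].

**Lemma 4.** *Let $U,Z_1,\ldots,Z_n$ be random vectors in $\mathbb F_q^{1\times L}$, with $U$ independent of $Z_{[n]}$. Let $U'$ be an independent copy of $U$. Put $f_0=1$ and*
$$\delta=\sum_{i=0}^m\big[H(U-f_iU')-H(U)\big].$$
*For $d\ge1$, $a_1,\ldots,a_n\in\mathcal V_d$ and $0<\gamma\le1$,*
$$H\Big(\sum_ja_jZ_j\Big)\le(1+\gamma)^2H(U)+\sum_j\big[H(Z_j-U)-H(U)\big]+O_\gamma(d\delta).$$

Let $\mathbf G$ be unbalanced. Then $N<n$, so $n\ge2$. Consider a scheme with all rates at most $R$, and put $\eta=nR-N\ge0$. We must show that $\eta=\Omega(1/D)$.

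Take a mask set from Lemma 1, and discard elements until $\mathbf G$ is a bijection on it. Let $\mathbf Z=[Z_1;\ldots;Z_K]$ be uniform on this set. With entropies in base $q^L$,
$$H(\mathbf Z)=H(\mathbf{GZ})=N,\qquad H(Z_k)\le R .$$
For $k$ in an information set $\mathcal J$, it follows that
$$H(Z_k\mid Z_{\mathcal J\setminus\{k\}})\ge N-(n-1)R=R-\eta. \tag{5}$$
Since $\mathbf F$ is connected, every user belongs to an information set.

*Step 1: A reference variable for one key.* We use the argument of Tao's entropic Balog-Szemerédi-Gowers lemma [16]. By connectivity, some row $i$ of $\mathbf A$ has two nonzero entries, say $A_{ij}$ and $A_{ij'}$. Put $P=A_{ij}Z_j$ and $Q=Z_{n+i}-P$. Applying (5) with $\mathcal J=[n]$ to $j$ and to $j'$ gives
$$I(P;Q)\le\eta,\qquad H(Q)\ge R-\eta .$$
Also, $H(P+Q)\le R$.

Let $P_1,P_2$ be conditionally independent copies of $P$ given $Q$. Let $Q'$ be a conditionally independent copy of $Q$ given $(P_1,P_2)$. Each of the triples $(P_1,P_2,Q)$ and $(P_1+Q',P_2+Q',Q)$ determines $(P_1-P_2,Q)$. Together they determine all four variables. Submodularity therefore gives
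$$H(P_1-P_2\mid Q)\le2R-H(Q\mid P_1,P_2)\le2R-H(Q)+2I(P;Q)\le R+3\eta .$$

Using fresh randomness, generate $T$ from $Z_j$ according to the conditional law of $Q$ given $Z_j$. Given $T$, draw $U$ from the conditional law of $Z_j$, independently of $\mathbf Z$. Then
$$I(\mathbf Z;T)\le\eta,\qquad H(Z_j-U\mid T)\le R+3\eta. \tag{6}$$
By (5) and (6), $H(U\mid T)$ and every $H(Z_k\mid T)$ lie in $[R-2\eta,R]$.

*Step 2: Extension to all keys.* Let $\mathbf c$ be column $a$ of $[\mathbf I_n;\mathbf A]$, so that $\mathbf c\in\mathcal C$. Let $k,l$ belong to its support. The information set $([n]\setminus\{a\})\cup\{k\}$ meets this support only in $k$. Hence
$$\begin{aligned}
H(Z_l-c_lU\mid T)-H(Z_l\mid T)&=I(U;Z_l-c_lU\mid T)\\
&\le I(U;\mathbf Z-\mathbf cU\mid T)\\
&=H(\mathbf Z-\mathbf cU\mid T)-H(\mathbf Z\mid T)\\
&\le H(Z_k-c_kU\mid T)+(n-1)R-(N-\eta).
\end{aligned}$$
Thus
$$H(Z_l-c_lU\mid T)\le H(Z_k-c_kU\mid T)+2\eta. \tag{7}$$

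Start from (6) and apply (7) along the spanning tree, whose entries equal $1$. This gives
$$H(Z_k-U\mid T)\le R+O(\eta)\quad\text{for all }k. \tag{8}$$
Each $f_i$, including $f_0=1$, is an entry of $\mathbf A$. One more application of (7) gives a user $l$ with $H(Z_l-f_iU\mid T)\le R+O(\eta)$. Let $U'$ be another conditionally independent copy of $U$. Inequality (3), with $Z_l$ as the middle variable, yields
$$H(U-f_iU'\mid T)\le R+O(\eta),\qquad 0\le i\le m. \tag{9}$$

*Step 3: The unbalanced subspace.* Let $\mathcal H$ violate the balance condition, with $u=\dim\mathcal H$ and $w=\dim\mathbf G\mathcal H$. By integrality, $w\le(Nu-1)/n$.

Inside $\mathcal C$, the subspace $\mathcal H$ is the common kernel of $n-u$ linear forms in the first $n$ coordinates, with coefficients in $\mathbb B$. After clearing denominators, these coefficients lie in $\mathcal V_{nD}$. Apply Lemma 4 conditionally on each value of $T$, and average. By (8) and (9), each form evaluated at $\mathbf Z$ has conditional entropy at most $(1+\gamma)^2R+O_\gamma(D\eta)$.

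Given the values of these forms, $\mathbf{GZ}$ has at most $q^{wL}$ possible values. Using $R=(N+\eta)/n$, we obtain
$$\begin{aligned}
N-\eta\le H(\mathbf{GZ}\mid T)&\le w+(n-u)(1+\gamma)^2R+O_\gamma(D\eta)\\
&\le N-\frac1n+3\gamma N+O_\gamma(D\eta).
\end{aligned}$$
Taking $\gamma=1/(6nN)$ gives $\eta=\Omega(1/D)$. The constant does not depend on $L$, so the bound passes to the closure. In particular, $\mathfrak R^*\ne\mathfrak R_{\mathsf{out}}$. ∎

### B. Proof of Theorem 3

Put $D_q=\max\{(\log q)^{1/(m+1)},r^{1/m}\}$. By Remark 3, it suffices to show that a uniform $\mathbf F$ is connected, with $\mathbb B=\mathbb F_q$ and $D=\Theta(D_q)$, with probability tending to $1$.

With probability $1-O(1/q)$, the last $M$ columns of $\mathbf F$ are independent and $\mathbf A$ has no zero entry. Condition on this event. Then $\mathbf F$ is connected. After the first row and column of $\mathbf A$ are scaled to $1$, the entries $f_1,\ldots,f_m$ are independent and uniform on $\mathbb F_q\setminus\{0\}$.

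Call an integer polynomial *$s$-small* if it has degree less than $s$ in each variable and coefficients of magnitude less than $2^s$. Its value lies in $\mathcal V_{(m+1)s}$. Take $s=\lceil D_q\rceil$ and $d=(m+1)s$. There are at least $\min\{2^s,p\}^{s^m}\ge q$ such polynomials that are distinct modulo $p$. Fix $q$ of them.

By the Schwartz-Zippel lemma, two distinct polynomials in this family agree at $(f_1,\ldots,f_m)$ with probability at most $d/(q-1)$. So the value of a uniformly chosen member has expected collision probability $O(d/q)$. By Markov's inequality, $|\mathcal V_d|>\sqrt q$ except with probability $O(d/\sqrt q)$, which tends to $0$.

In that case, for every $\xi\in\mathbb F_q$, the map $(v,v')\mapsto v+\xi v'$ is not injective on $\mathcal V_d^2$. Hence $\xi$ is a quotient of two elements of $\mathcal V_{d+1}$. Therefore $\mathbb B=\mathbb F_q$ and $D=O(D_q)$.

For the reverse bound, counting coefficients gives, for every $\mathbf F$,
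$$|\mathbb B|\le|\mathcal V_D|^2\le\min\{2^{D+2},p\}^{2(D+1)^m}. \tag{10}$$
When $\mathbb B=\mathbb F_q$, this implies $D=\Omega(D_q)$. ∎

### C. Proof of Theorem 4

Let $R=\max_kR_k$. By Lemma 1, there is a mask subspace $\mathcal Z$ with $\dim\mathcal Z\ge NL$ and $\dim\pi_k\mathcal Z\le RL$.

Fix $k\in\{2,\ldots,n\}$. By connectivity, $\mathcal C$ contains a vector $\mathbf c$ of minimal support with $c_1c_k\ne0$. Remove user $1$ from this support and extend the remaining columns to a basis. Its complement $\mathcal J$ is an information set that meets the support only in $1$.

The elements of $\mathcal Z$ whose rows in $\mathcal J\setminus\{1\}$ vanish form a subspace of dimension at least $(N-(n-1)R)L$. Each has the form $\mathbf cv$ with $v\in\pi_1\mathcal Z\cap\pi_k\mathcal Z$. Thus
$$\dim(\pi_1\mathcal Z+\pi_k\mathcal Z)-\dim\pi_1\mathcal Z\le(nR-N)L .$$

Every row of every matrix in $\mathbf G\mathcal Z$ lies in $\pi_1\mathcal Z+\cdots+\pi_n\mathcal Z$, so this sum has dimension $L$. Hence $1\le R+(n-1)(nR-N)$, which rearranges to the stated bound. ∎

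### D. Proof of Lemma 3

If $|\mathbb B|\le q^{1/(4nN)}$, take $\mathcal V=\mathcal V'=\mathbb B$. Otherwise (10) gives $D=\Omega((\log q)^{1/(m+1)})$, so it suffices to obtain $\epsilon=O(1/D)$.

We have $\mathcal V_d\mathcal V_{d'}\subseteq\mathcal V_{d+d'}$ and $\mathcal V_d\pm\mathcal V_d\subseteq\mathcal V_{d+1}$. Every minor of $\mathbf F$ lies in $\mathcal V_{K^2}$. With $\kappa=K^2+K$, the sets $\mathcal V=\mathcal V_d$ and $\mathcal V'=\mathcal V_{d+\kappa}$ therefore have the required containment for every $d$. As in [11], [12], we choose $d$ by comparing value sets at different degrees.

*Growth from below.* We claim that
$$|\mathcal V_{2d+3}|\ge|\mathcal V_d|^2\quad\text{if }d+1<D. \tag{11}$$
The proof is the quotient-set argument of sum-product theory [17]. Let $\mathcal Q\ne\mathbb B$ be the set of quotients of elements of $\mathcal V_{d+1}$. Suppose that $\mathcal Q$ were closed under $x\mapsto x+1$ and all the maps $x\mapsto f_ix$. Being finite, it would be closed under their inverses, and hence under adding any monomial in the $f_i$. This would force $\mathcal Q=\mathbb B$.

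So there are $a,b\in\mathcal V_{d+2}$ with $b\ne0$ and $a/b\notin\mathcal Q$. The map $(v,v')\mapsto bv+av'$ is then injective on $\mathcal V_d^2$, with values in $\mathcal V_{2d+3}$. This proves (11).

*Growth from above.* For $d\ge m+1$, put $s=\lfloor d/(m+1)\rfloor$, so that $2d<4(m+1)s$. Take a polynomial defining an element of $\mathcal V_{2d}$. Divide its exponents by $s$ and write its coefficients in base $2^s$. This expresses it as
$$\sum_{\alpha\in\{0,\ldots,4m+3\}^{m+1}}2^{s\alpha_0}x_1^{s\alpha_1}\cdots x_m^{s\alpha_m}Q_\alpha ,$$
where each $Q_\alpha$ is $s$-small in the sense of Appendix B, and so has its value in $\mathcal V_d$. Consequently,
$$\log|\mathcal V_{2d}|\le(4m+4)^{m+1}\log|\mathcal V_d|. \tag{12}$$

*Choice of $d$.* Let $j=\lceil\log(4nN)\rceil$ and $d_1=\lfloor(2^{-j}D-3)/2\rfloor$. If $d_1<\kappa$, then $D=O(1)$ and $d=0$ works, since $\mathcal V_0=\{0,\pm1\}$ and $|\mathcal V_\kappa|=O(1)$.

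Otherwise, $2^j(2d_1+3)\le D$, and $j$ applications of (11) give $|\mathcal V_{2d_1}|^{4nN}\le q$. Consider the ratios
$$\frac{\log|\mathcal V_{d+\kappa}|}{\log|\mathcal V_d|},\qquad d=d_1+i\kappa,\quad 0\le i<\lfloor d_1/\kappa\rfloor .$$
There are $\Omega(D)$ of them, and their product is $O(1)$ by (12). Hence one of them is $1+O(1/D)$. ∎

### E. Proof of Lemma 4

We adapt Petridis's proof of the Plünnecke inequality [18] to conditional entropy. The minimization of a penalized entropy functional is in the spirit of [15].

Let $Y$ be any finitely valued variable jointly distributed with $U$. For a finite list $\mathbf c=(c_l)$ of scalars, define
$$h_Y(\mathbf c)=H\Big(\sum_lc_lU_l\ \Big|\ (Y_l)_l\Big),$$
where the pairs $(U_l,Y_l)$ are independent copies of $(U,Y)$. Appending entries to $\mathbf c$ cannot decrease $h_Y(\mathbf c)$.

Let $\Lambda=(-1,1,1,f_1,\ldots,f_m)$, with entries denoted by $\lambda_i$. Write $\Lambda\mathbf c$ for the list of all products $\lambda_ic_l$, with multiplicity, and define the powers of $\Lambda$ accordingly. Set
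$$s=\lceil n2^d/\gamma\rceil,\qquad e=d+1+\lceil\log(n2^ds)\rceil,\qquad \tau=(1+\gamma)^{1/e}-1 .$$
Both $e$ and $1/\tau$ are $O_\gamma(d)$.

*Step 1: Choice of $Y$.* Define
$$\Psi(Y)=h_Y(\Lambda)-(1+\tau)H(U\mid Y).$$
Always $\Psi(Y)\ge-\tau H(U\mid Y)$. For constant $Y$, repeated use of (4), with $-U_1$ as the common summand, gives $\Psi\le2\delta-\tau H(U)$.

Fix $\zeta>0$. Choose $Y$ so that $\Psi(Y)$ is within $\zeta$ of its infimum and no larger than its value at a constant. The two preceding bounds give
$$I(U;Y)\le2\delta/\tau. \tag{13}$$
Near-minimality gives, for every other choice $Y'$,
$$h_Y(\Lambda)-h_{Y'}(\Lambda)\le(1+\tau)\big[H(U\mid Y)-H(U\mid Y')\big]+\zeta. \tag{14}$$

*Step 2: Growth of $h_Y$.* We show by induction on the length $|\mathbf c|$ that
$$h_Y(\Lambda\mathbf c)\le(1+\tau)h_Y(\mathbf c)+|\mathbf c|\zeta. \tag{15}$$
The empty list is trivial. Let $\mathbf c'=(\mathbf c,c)$. Let $S$ and $Y_S$ be the sum and the conditioning variables in $h_Y(\mathbf c)$, taken independent of $(U,Y)$. With $Y'=(Y,Y_S,S+cU)$,
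$$h_Y(\mathbf c')-h_Y(\mathbf c)=I(U;S+cU\mid Y,Y_S)=H(U\mid Y)-H(U\mid Y').$$

For each entry $\lambda_i$, take an independent copy $(U^i,Y^i,S^i,Y_S^i)$ of $(U,Y,S,Y_S)$. Put $\bar U=\sum_i\lambda_iU^i$, $\bar S=\sum_i\lambda_iS^i$ and $\bar Y=(Y^i,Y_S^i)_i$. By data processing,
$$\begin{aligned}
h_Y(\Lambda\mathbf c')-h_Y(\Lambda\mathbf c)&=I(\bar U;\bar S+c\bar U\mid\bar Y)\\
&\le I\big(\bar U;(S^i+cU^i)_i\mid\bar Y\big)\\
&=h_Y(\Lambda)-h_{Y'}(\Lambda).
\end{aligned}$$
Now (14) completes the induction. Iterating (15) from the list $(1)$ gives
$$h_Y(\Lambda^e)\le(1+\gamma)H(U)+O_{d,\gamma}(\zeta). \tag{16}$$

*Step 3: Dependent summands.* Let $(E_l,\Gamma_l)$ be independent pairs, jointly independent of an arbitrarily correlated family $(P_l)$. Write $\Gamma=(\Gamma_l)_l$. Then
$$H\Big(\sum_lc_lP_l\Big)\le H\Big(\sum_lc_lE_l\ \Big|\ \Gamma\Big)+\sum_l\big[H(P_l+E_l\mid\Gamma_l)-H(E_l\mid\Gamma_l)\big]. \tag{17}$$
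Indeed, the left side is at most $H(\sum_lc_l(P_l+E_l)\mid\Gamma)$. This exceeds the first term on the right by $I((P_l)_l;\sum_lc_l(P_l+E_l)\mid\Gamma)$. That mutual information is at most $I((P_l)_l;(P_l+E_l)_l\mid\Gamma)$, which subadditivity bounds by the last sum.

Apply (17) with $c_j=a_j$, $P_j=Z_j$ and $(E_j,\Gamma_j)=(-U_j,Y_j)$. For $\mathbf a=(a_1,\ldots,a_n)$, we obtain
$$H\Big(\sum_ja_jZ_j\Big)\le h_Y(\mathbf a)+\sum_j\big[H(Z_j-U)-H(U)\big]+nI(U;Y). \tag{18}$$

It remains to bound $h_Y(\mathbf a)$. Since $a_j\in\mathcal V_d$, we can write $\sum_ja_jU_j=\sum_lc_lU_{j(l)}$ with at most $n2^d$ terms. Each $c_l$ is a signed monomial of degree at most $d$ in the $f_i$.

Apply (17) conditionally on $Y_1,\ldots,Y_n$, with $P_l=U_{j(l)}$. Let each $E_l$ be a sum of $s$ fresh copies of $U$, and let $\Gamma_l$ consist of the accompanying copies of $Y$. Write $\mathbf 1_s$ for the list of $s$ ones, and $\mathbf c^{(s)}$ for the list in which each $c_l$ is repeated $s$ times. Then
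$$\begin{aligned}
h_Y(\mathbf a)&\le h_Y(\mathbf c^{(s)})+n2^d\big[h_Y(\mathbf 1_{s+1})-h_Y(\mathbf 1_s)\big]\\
&\le h_Y(\mathbf c^{(s)})+\gamma\,h_Y(\mathbf 1_s).
\end{aligned}$$
For the second inequality, note that $s\mapsto h_Y(\mathbf 1_s)$ is concave by (4) and vanishes at $0$. The bracket is therefore at most $h_Y(\mathbf 1_s)/s$.

Every signed monomial of degree at most $d$ occurs in $\Lambda^{d+1}$. Since $\Lambda$ contains $1$ twice, each such monomial occurs at least $2^{e-d-1}\ge n2^ds$ times in $\Lambda^e$. Thus, up to order, both $\mathbf c^{(s)}$ and $\mathbf 1_s$ are sublists of $\Lambda^e$, and
$$h_Y(\mathbf a)\le(1+\gamma)h_Y(\Lambda^e).$$
Substitute this bound, (13) and (16) into (18), and let $\zeta\to0$. ∎

## References

[1] Y. Zhao and H. Sun. Secure summation: Capacity region, groupwise key, and feasibility. *IEEE Trans. Inf. Theory*, 70(2):1376–1387, 2024.

[2] X. Yuan and H. Sun. Vector linear secure aggregation. arXiv:2502.09817, 2025.

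[3] L. Hu and S. Ulukus. On the capacity region of individual key rates in vector linear secure aggregation. arXiv:2601.03241, 2026.

[4] V. R. Cadambe and S. A. Jafar. Interference alignment and degrees of freedom of the $K$-user interference channel. *IEEE Trans. Inf. Theory*, 54(8), 2008.

[5] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani. Real interference alignment: Exploiting the potential of single antenna systems. *IEEE Trans. Inf. Theory*, 60(8), 2014.

[6] V. R. Cadambe, S. A. Jafar, and H. Maleki. Distributed data storage with minimum storage regenerating codes: Exact and functional repair are asymptotically equally efficient. arXiv:1004.4299, 2010.

[7] V. Guruswami and M. Wootters. Repairing Reed-Solomon codes. arXiv:1509.04764, 2015.

[8] I. Tamo, M. Ye, and A. Barg. Optimal repair of Reed-Solomon codes: Achieving the cut-set bound. arXiv:1706.00112, 2017.

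[9] R. Con and I. Tamo. Nonlinear repair of Reed-Solomon codes. arXiv:2104.01652, 2021.

[10] N. H. Katz and T. Tao. Bounds on arithmetic projections, and applications to the Kakeya conjecture. *Math. Res. Lett.*, 6, 1999.

[11] T. Tao. Sum-difference exponents for boundedly many slopes, and rational complexity. arXiv:2511.15135, 2025.

[12] E. Li. A proof of Tao's conjecture on sum-difference exponents and rational complexity. arXiv:2612.38451, 2026.

[13] J. Oxley. *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

[14] B. Green and I. Z. Ruzsa. On the arithmetic Kakeya conjecture of Katz and Tao. *Period. Math. Hungar.*, 78, 2019.

[15] W. T. Gowers, B. Green, F. Manners, and T. Tao. On a conjecture of Marton. *Ann. of Math.*, 201, 2025.

[16] T. Tao. Sumset and inverse sumset theory for Shannon entropy. *Combin. Probab. Comput.*, 19, 2010.

[17] J. Bourgain, N. Katz, and T. Tao. A sum-product estimate in finite fields, and applications. *Geom. Funct. Anal.*, 14, 2004.

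[18] G. Petridis. New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica*, 32, 2012.
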